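# Observables or Eigenfunctions? The Price of Diagonalizing a Stable Koopman Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable Koopman model of a contracting system can be built from general observables, with a dense matrix, or from eigenfunctions, with a diagonal one. We determine what the second choice costs. For every invertible contracting system, we give a Gramian formula for the best condition number of a diagonal model with relative residual $\varepsilon$. The formula covers all embeddings in all lifted dimensions and is accurate up to a fixed power of $\varepsilon$. Dense models stay well conditioned as $\varepsilon\to0$, whereas diagonal models can require a condition number of about $\exp(\mathcal E/\varepsilon^2)$. We find the sharp constant $\mathcal E$ in discrete and continuous time, and show that a scalar plant under saturated feedback attains it. We also identify the contraction metrics that each class can approximate: all of them for dense models, and exactly the completely monotone ones for diagonal models.

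## I. Introduction

Koopman methods identify a nonlinear map $f$ by fitting an embedding $\phi$ and a matrix $A$ with $\phi\circ f\approx A\phi$. Fan, Yi, Rye, Shi and Manchester [1], [2], building on [3], connect such models to contraction [4]. If the fit is exact, $A$ has a Lyapunov matrix $P$, and the Jacobian $\Phi$ of $\phi$ is bounded above and below, then $\Phi^\top P\Phi$ is a contraction metric. The ratio of the two bounds matters: it governs the certified overshoot, and the growth of relative errors when the state is reconstructed.

Table I of [1] sorts learning methods by whether they learn *observables* or *eigenfunctions*. In the first case $A$ is dense, and in the second it is diagonal. Almost every matrix is diagonalizable, so this looks like a mere choice of basis. We ask whether it is:

*How well conditioned can an embedding be if its coordinates must be eigenfunctions up to a relative error $\varepsilon$, and any number of coordinates is allowed?*

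We know of no earlier answer. Existence of eigenfunctions and of linearizing embeddings is well understood [5]–[7]. Eigenfunctions yield contracting metrics [8], and they span dense sets of functions on non-recurrent domains [9]. Relative residuals are an established way to validate them [10]. None of these results gives the best achievable conditioning.

The closest quantitative work concerns Davies' problem of approximate diagonalization [11]. Banks, Kulkarni, Mukherjee and Srivastava [12] proved that every $N\times N$ matrix of norm one is within $\delta$ of a matrix whose eigenvector condition number is at most $4N^{3/2}(1+1/\delta)$. This does not settle our question, because passing to the eigenbasis can magnify the perturbation by that same factor.

The paper establishes three results.

- **C1** For each system, the optimal condition number of a diagonal model equals an explicit Gramian quantity, up to powers of $\varepsilon$ that do not depend on the dimension (Theorem 1).
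- **C2** Its worst-case growth is $\exp((\mathcal E+o(1))/\varepsilon^2)$, with an explicit sharp $\mathcal E$ (Theorem 2). In continuous time, with decay rates between $\beta$ and $\alpha$, the constant is $(\alpha-\beta)^2/4$ (Theorem 4).
- **C3** The contraction inequality is the first in an infinite hierarchy. A metric can be approximated by dense models if and only if it satisfies the first inequality, and by diagonal models if and only if it satisfies all of them (Theorem 3).

Several ingredients are classical. The shift models are those of Rota [13] and Agler [14], and C3 is a nonlinear counterpart of Agler's characterization of subnormal contractions. We use Bargmann's space of analytic functions [15] and Nash's embedding theorem [16]. The idea of dividing vector-valued analytic functions by $z-S$, for an operator $S$, is borrowed from Putinar [17].

Section II sets up the problem. Sections III–V prove C1–C3 in discrete time, Section VI treats continuous time, and Section VII gives examples.

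*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert space norms, and $Dh$ for the Jacobian of $h$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$. The constant $C$ is independent of $\varepsilon$ and may change from line to line.

## II. Problem Definition and Background

Consider the system $x_{t+1}=f(x_t)$ on $\mathbb R^n$. As in the converse part of [1, Theorem 1], $f$ is invertible with a continuous inverse. We assume that $f$ is $C^1$ and write $F_t=D(f^t)$. Contraction means that, for some $K\ge1$ and $0<b<1$,
$$
\|F_t(x)\|\le Kb^t\qquad\text{for all }x\text{ and all }t\ge0. \tag{1}
$$
The domain $\mathcal X$ is either $\mathbb R^n$ or a nonempty compact set with $f(\mathcal X)\subset\mathcal X$.

For a field $M$ of symmetric matrices, define
$$
(\mathcal LM)(x)=F_1(x)^\top M(f(x))F_1(x).
$$
The operator $\mathcal L$ preserves the order $\preceq$, and $\mathcal L^tI\preceq K^2b^{2t}I$.

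### A. Koopman models with a residual

**Definition 1.** A *model* is a pair $(\phi,A)$, where $\phi:\mathbb R^n\to\mathbb R^N$ is $C^1$, $\|A\|<1$, and the Jacobian $\Phi=D\phi$ has a finite *condition number*
$$
\kappa=\left(\frac{\sup_{\mathcal X}\lambda_{\max}(\Phi^\top\Phi)}{\inf_{\mathcal X}\lambda_{\min}(\Phi^\top\Phi)}\right)^{1/2}.
$$
Its *residual* is at most $\varepsilon$ if $E:=D(\phi\circ f-A\phi)$ satisfies
$$
|E(x)v|\le\varepsilon|\Phi(x)v|\qquad\text{for all }x\in\mathcal X,\ v\in\mathbb R^n. \tag{2}
$$
The model is *diagonal* if $A$ is normal, that is, diagonal in a unitary basis. We call unrestricted models *dense*.

The condition $\|A\|<1$ amounts to absorbing $P^{1/2}$ into $\phi$, so that $\Phi^\top\Phi$ is the metric of [1]. The residual is relative because an absolute one can be reduced by shrinking $\phi$. Condition (2) also preserves the stability certificate: it gives $\mathcal L(\Phi^\top\Phi)\preceq(\|A\|+\varepsilon)^2\,\Phi^\top\Phi$.

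**Definition 2.** The number $\kappa_{\rm d}(\varepsilon)$ is the infimum of $\kappa$ over all diagonal models, of every dimension $N$, with residual at most $\varepsilon$.

### B. Dense models

For dense models, accuracy costs nothing in conditioning. Fix $r\in(b,1)$ and use Rota's construction
$$
\phi=(r^{-t}h\circ f^t)_{t=0}^T,\qquad A(z_0,\dots,z_T)=r\,(z_1,\dots,z_T,0). \tag{3}
$$
With $h(x)=x$, the residual is at most $K(b/r)^T$, while $\kappa\le K(1-b^2/r^2)^{-1/2}$ for every $T$.

### C. Isometric embeddings

We use the following case of Nash's theorem [16]. *For every smooth positive-definite matrix field $Q$ on $\mathbb R^n$, there is an injective $C^1$ map $h:\mathbb R^n\to\mathbb R^{2n+1}$ with $Dh^\top Dh=Q$.*

## III. Conditioning Criterion for Diagonal Koopman Models

We first construct diagonal models, then derive an obstruction, and then show that the two match. For $0<\varepsilon\le1/2$, set
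$$
m=\lfloor\varepsilon^{-2}\rfloor-1,\qquad p_t=m^t/t!.
$$
Note that $p_0\le p_1\le\dots\le p_m$.

### A. A family of diagonal models

**Proposition 1.** Let $0<r\le1$, and let $\mu$ be a finite measure with positive density on $(0,r^2)$. Write $\mu_t=\int s^t\,d\mu$ and
$$
\delta_0=\frac{\mu_1}{\mu_0},\qquad \delta_t=\frac{\mu_{t+1}}{\mu_t}-\frac{\mu_t}{\mu_{t-1}}\quad(t\ge1).
$$
Let $h:\mathbb R^n\to\mathbb R^d$ be $C^1$, let $Q=Dh^\top Dh$, and let $T\ge1$. There are a $C^1$ map $\phi$ of dimension $2d(T+1)(T+2)$ and a normal matrix $A$ with $\|A\|<r$ such that
$$
\Phi^\top\Phi=\sum_{t=0}^T\frac{\mathcal L^tQ}{\mu_t},\qquad
E^\top E=\sum_{t=0}^T\delta_t\frac{\mathcal L^tQ}{\mu_t}+\frac{\mathcal L^{T+1}Q}{\mu_T}. \tag{4}
$$
If $h$ is injective, so is $\phi$.

*Proof.* Take the Gauss quadrature for $\mu$ with nodes $s_0,\dots,s_T\in(0,r^2)$ and positive weights $w_0,\dots,w_T$. It is exact through degree $2T+1$. For $0\le k\le T$ and $0\le l\le T+1$, put
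$$
\lambda=\sqrt{s_k}\,e^{2\pi il/(T+2)},\qquad w_\lambda=\frac{w_k}{T+2},\qquad
\phi_\lambda=\sqrt{w_\lambda}\sum_{t=0}^T\frac{\bar\lambda^t}{\mu_t}\,h\circ f^t .
$$
Let $A$ multiply the block $\phi_\lambda$ by $\lambda$. Then
$$
\phi_\lambda\circ f-\lambda\phi_\lambda=\sqrt{w_\lambda}\sum_{t=0}^{T+1}e_t(\lambda)\,h\circ f^t,
$$
where
$$
e_0=-\frac{\lambda}{\mu_0},\qquad
e_t=\bar\lambda^{t-1}\Big(\frac1{\mu_{t-1}}-\frac{|\lambda|^2}{\mu_t}\Big)\quad(1\le t\le T),\qquad
e_{T+1}=\frac{\bar\lambda^T}{\mu_T}.
$$
The angular frequencies of the $e_t$ are distinct modulo $T+2$, so these functions are orthogonal for the weights $w_\lambda$. By exactness, their squared norms are $\delta_t/\mu_t$ for $t\le T$, and $1/\mu_T$ for $t=T+1$. Likewise, the functions $\bar\lambda^t/\mu_t$, $0\le t\le T$, are orthogonal with squared norms $1/\mu_t$. This proves (4). Finally, $h=\sum_\lambda\sqrt{w_\lambda}\,\phi_\lambda$, which gives injectivity. ∎

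### B. An obstruction

**Proposition 2.** Let $S$ and $\Lambda$ be bounded operators on real Hilbert spaces $\mathcal H$ and $\mathcal H'$, with $\Lambda$ normal. Suppose that a linear map $Z:\mathcal H\to\mathcal H'$ satisfies
$$
\|u\|\le\|Zu\|\le\kappa\|u\|,\qquad \|(ZS-\Lambda Z)u\|\le\varepsilon\|Zu\|
$$
for all $u$. With $W=\sum_{t=0}^{m-1}p_tS^tS^{*t}$, we have
$$
\|u\|^2\le16\kappa^2\varepsilon^{-8}\sum_{j=0}^mp_j\langle W^{-1}S^ju,S^ju\rangle. \tag{5}
$$

*Proof.* For a polynomial $Y(z)=\sum_tz^tu_t$ with vector coefficients, define $\|Y\|^2=\sum_t\|u_t\|^2/p_t$. The adjoint of multiplication by $z$ is $m^{-1}\partial_z$. Since $\Lambda$ is normal, $B=z-\Lambda$ satisfies $B^*B-BB^*=1/m$ on polynomials. Hence $\|BY\|\ge m^{-1/2}\|Y\|$.

For $\mathcal H$-valued $Y$, we have $Z(z-S)Y=BZY-(ZS-\Lambda Z)Y$. Also,
$$
m^{-1/2}-\varepsilon\ \ge\ m^{-1/2}-(m+1)^{-1/2}\ \ge\ \tfrac12(m+1)^{-3/2}\ \ge\ \tfrac12\varepsilon^3 .
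$$
Together these give
$$
\|Y\|\le2\kappa\varepsilon^{-3}\|(z-S)Y\|. \tag{6}
$$

Fix $u$. For $0\le j\le m$, let
$$
U_j(z)=\sum_{t=0}^{m-1}z^tu_{jt},\qquad u_{jt}=p_tS^{*t}W^{-1}S^ju,\qquad \eta_j=\sqrt{p_j}\,\|U_j\|.
$$
Then $\eta_j^2$ is the $j$th term of the sum in (5). Since $\sum_tS^tu_{jt}=S^ju$,
$$
z^ju-U_j=(z^j-S^j)u-\sum_{t=0}^{m-1}(z^t-S^t)u_{jt}=(z-S)Y_j
$$
for a polynomial $Y_j$. Let $y_j$ be the coefficient of $z^{j-1}$ in $Y_j$, with $y_0=0$. Comparing leading coefficients gives $y_m=u$.

For $j<m$, we have
$$
(z-S)(Y_{j+1}-zY_j)=zU_j-U_{j+1},
$$
and the coefficient of $z^j$ in $Y_{j+1}-zY_j$ is $y_{j+1}-y_j$. Monotonicity of $p_0,\dots,p_m$ gives $\|zU_j\|\le\|U_j\|$. Thus (6) yields
$$
\|y_{j+1}-y_j\|\le\sqrt{p_j}\,\|Y_{j+1}-zY_j\|\le2\kappa\varepsilon^{-3}(\eta_j+\eta_{j+1}).
$$
Sum over $j<m$ and apply the Cauchy–Schwarz inequality, using $m+1\le\varepsilon^{-2}$. ∎

### C. The criterion

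On $\mathcal X$, define two weighted Gramians of the differential dynamics:
$$
W_m(x)=\sum_{\substack{0\le t<m\\ f^{-t}(x)\in\mathcal X}}p_t\,(F_tF_t^\top)\big(f^{-t}(x)\big),\qquad
G_m=\sum_{j=0}^mp_j\,\mathcal L^j(W_m^{-1}).
$$
The first is a controllability Gramian. The second is an observability Gramian with output weight $W_m^{-1}$. Set
$$
\Gamma_m=\sup_{x\in\mathcal X}\lambda_{\min}(G_m(x))^{-1/2}.
$$
We have $I\preceq W_m\preceq K^2e^{mb^2}I$ and $G_m\succeq W_m^{-1}$. Moreover, $W_m\circ f^t\succeq p_tF_tF_t^\top$ on $\mathcal X$ for $t<m$. Therefore
$$
\Gamma_m^2\le K^2e^{mb^2},\qquad p_t\,\mathcal L^t(W_m^{-1})\preceq I\quad(0\le t<m). \tag{7}
$$

**Theorem 1.** Fix $r\in(b,1)$. There are $C$ and $\varepsilon_0>0$, depending only on $K$, $b$ and $r$, such that
$$
\tfrac14\,\varepsilon^4\,\Gamma_m\ \le\ \kappa_{\rm d}(\varepsilon)\ \le\ C\varepsilon^{-1}\,\Gamma_m\qquad(0<\varepsilon\le\varepsilon_0).
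$$
The upper bound is met by a model with $\phi$ injective, $\|A\|<r$ and $N\le Cn\varepsilon^{-4}$.

*Proof.* (*Lower bound.*) Take a diagonal model with residual at most $\varepsilon$, scaled so that $I\preceq\Phi^\top\Phi\preceq\kappa^2I$ on $\mathcal X$. Let $\mathcal H=\ell^2(\mathcal X;\mathbb R^n)$ and $\mathcal H'=\ell^2(\mathbb R^n;\mathbb R^N)$, both with counting measure. Define
$$
(Su)(f(x))=F_1(x)u(x),\qquad (Zu)(x)=\Phi(x)u(x),\qquad (\Lambda w)(f(x))=Aw(x),
$$
where $Su$ vanishes off $f(\mathcal X)$ and $Zu$ vanishes off $\mathcal X$.

The operator $\Lambda$ is normal because $A$ is normal and $f$ is a bijection. By (2), Proposition 2 applies, and its operator $W$ is multiplication by $W_m$. Taking $u$ supported at one point in (5) gives $G_m\succeq\varepsilon^8(4\kappa)^{-2}I$, as required.

(*Upper bound.*) We first find a smooth positive-definite $Q$ on $\mathbb R^n$ such that, on $\mathcal X$,
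$$
p_t\mathcal L^tQ\preceq I\quad(t<m),\qquad \sum_{j=0}^mp_j\mathcal L^jQ\succeq\tfrac14\Gamma_m^{-2}I. \tag{8}
$$
If $\mathcal X=\mathbb R^n$, then $W_m$ is continuous. By (7), any smooth $Q$ with $\frac12W_m^{-1}\preceq Q\preceq W_m^{-1}$ will do.

If $\mathcal X$ is compact, replace the restriction $f^{-t}(x)\in\mathcal X$ in $W_m$ by the factor $\exp(-l\operatorname{dist}(f^{-t}(x),\mathcal X))$. This gives continuous positive-definite fields $W^{(l)}$ that decrease to $W_m$ on $\mathcal X$ as $l\to\infty$. The corresponding continuous fields $G^{(l)}$ increase to $G_m$. By compactness, $G^{(l)}\succeq\frac12\Gamma_m^{-2}I$ on $\mathcal X$ for some $l$. Choose $Q$ as before, with $W^{(l)}$ in place of $W_m$.

Let $h$ be a Nash map for $Q$. Apply Proposition 1 with $T\ge m$, $\nu=m+3$, and $d\mu=\nu e^{-\nu s}ds$ on $(0,r^2)$. Integration by parts gives
$$
\frac{\mu_{t+1}}{\mu_t}=\frac{t+1}{\nu}-\frac{r^{2t+2}e^{-\nu r^2}}{\mu_t}.
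$$
The subtracted term is positive, and it is nondecreasing in $t$ because $\mu_{t+1}\le r^2\mu_t$. Hence $\delta_t\le1/\nu$ for all $t$.

Next, $\mu_t=\nu^{-t}t!\,P_t$, where $P_t$ is the probability that a sum of $t+1$ independent unit exponential variables is less than $\nu r^2$. In particular $1/\mu_t\ge p_t$, so (4) and (8) give
$$
\Phi^\top\Phi\succeq\tfrac14\Gamma_m^{-2}I. \tag{9}
$$

Put $J=\lfloor br\nu\rfloor$ and $q=\sqrt{b/r}<1$. Since $br<r^2$, Chebyshev's inequality shows that $P_t\to1$ uniformly for $t\le J+1$ as $\varepsilon\to0$. Thus $\mu_{J+1}/\mu_J\to br=b^2/q^2$. For small $\varepsilon$, it follows that
$$
J<m,\qquad 1/\mu_t\le2e^3p_t\quad(t\le J),\qquad \mu_{J+1}/\mu_J\ge b^2/q .
$$
Moment sequences are log-convex, so $\mu_t\ge\mu_J(b^2/q)^{t-J}$ for $t\ge J$. Now use (8) for $t\le J$, and $\mathcal L^tQ=\mathcal L^{t-J}\mathcal L^JQ$ with (1) for $t>J$. We obtain
$$
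\mathcal L^tQ/\mu_t\preceq2e^3K^2q^{\max(t-J,0)}I\qquad(t\ge0). \tag{10}
$$
Summing gives $\Phi^\top\Phi\preceq C\nu I$. With (9), this is the claimed bound on $\kappa$.

Finally, $\mu_T\ge\mu_{T+1}$. By (7), (9) and (10), we can choose $m\le T\le C\nu$ so that $\mathcal L^{T+1}Q/\mu_T\preceq\nu^{-2}\Phi^\top\Phi$. By (4), the squared residual is then at most $\nu^{-1}+\nu^{-2}<(\nu-1)^{-1}<\varepsilon^2$. ∎

**Remark 1.** A short calculation explains the time scale $\varepsilon^{-2}$. Let $A$ be normal, let nonzero vectors $z_t$ satisfy $|z_{t+1}-Az_t|\le\varepsilon|z_t|$, and put $\rho_t=|Az_t|/|z_t|$. The component of $Az_t$ orthogonal to $z_{t+1}$ has norm at most $\varepsilon|z_t|$. The parallel component has norm at most $\rho_{t+1}|z_t|$, because $|A^\top z|=|Az|$. Hence
$$
\rho_{t+1}^2\ge\rho_t^2-\varepsilon^2. \tag{11}
$$
A diagonal model therefore needs of order $\varepsilon^{-2}$ steps to speed up its convergence by a fixed amount. If the system speeds up sooner, the embedding must absorb the difference.

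## IV. Worst-case Conditioning

For $0\le a<b$, define
$$
\mathcal E(a,b)=\frac12\sup_{0<\theta<1}\big[\theta a^2+(1-\theta)b^2-a^{2\theta}b^{2-2\theta}\big].
$$
This is half the Chernoff information [18] between Poisson laws with means $a^2$ and $b^2$. It satisfies $\mathcal E(0,b)=b^2/2$ and $\mathcal E(a,b)\ge(b-a)^2/4$.

**Theorem 2.** Let $0\le a<b$ and let $\varepsilon$ be small.

(i) If $|F_t(x)v|\ge K^{-1}a^t|v|$ for all $x$, $v$ and $t\ge1$, then
$$
\log\kappa_{\rm d}(\varepsilon)\le\mathcal E(a,b)\,\varepsilon^{-2}+C\log(1/\varepsilon).
$$
For $a=0$ the hypothesis always holds.

(ii) Let $a>0$. Suppose that a trajectory $x_t$ and a solution of $v_{t+1}=F_1(x_t)v_t$ with $|v_0|=1$ satisfy
$$
x_t\in\mathcal X,\qquad |v_t|\le K'\min(a^t,b^t)\qquad\text{for }|t|\le\varepsilon^{-2}. \tag{12}
$$
Then
$$
\log\kappa_{\rm d}(\varepsilon)\ge\mathcal E(a,b)\,\varepsilon^{-2}-C\log(1/\varepsilon).
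$$

The constants depend only on $a$, $b$, $K$ and $K'$. Condition (12) describes a displacement that decays slowly in the past and quickly in the future.

*Proof.* By Theorem 1, it suffices to estimate $\Gamma_m$.

(i) For $a=0$, use (7). For $a>0$, let $\theta$ attain the supremum and put $\gamma=a^{2\theta}b^{2-2\theta}$. Stationarity gives $\gamma\log(b^2/a^2)=b^2-a^2$. Hence
$$
H(s):=s-\gamma+\gamma\log(\gamma/s)
$$
takes the same value at $a^2$ and $b^2$. Averaging with weights $\theta$ and $1-\theta$ shows that this value is $2\mathcal E(a,b)$.

Let $j=\lfloor m\gamma\rfloor$. By the chain rule, $F_j(x)^{-1}F_t(f^{j-t}(x))$ has norm at most $Kb^{t-j}$ if $t\ge j$, and at most $Ka^{t-j}$ if $t<j$. Keeping only the $j$th term of $G_m$ gives
$$
\Gamma_m^2\le\frac1{p_j}\sup_{\mathcal X}\big\|F_j^{-1}(W_m\circ f^j)F_j^{-\top}\big\|
\le K^2\sum_{s\in\{a^2,b^2\}}\frac{e^{ms}}{p_js^j}.
$$
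By Stirling's formula, each summand equals $\exp(mH(s)+O(\log m))$.

(ii) For $0\le j\le m$ and $0\le t<m$, inequality (7) at $x_{j-t}$ gives
$$
v_j^\top W_m(x_j)^{-1}v_j\le|v_{j-t}|^2/p_t .
$$
For $s\in\{a^2,b^2\}$, choose $t=\lfloor ms\rfloor$. Stirling's formula gives $p_ts^t\ge e^{ms}/(C\sqrt m)$. By (12),
$$
p_j\,v_j^\top W_m(x_j)^{-1}v_j\le C\sqrt m\,e^{-ms}p_js^j .
$$
Take the geometric mean of these two bounds with weights $\theta$ and $1-\theta$, and sum over $j$. The result is
$$
v_0^\top G_m(x_0)v_0\le C\sqrt m\,\exp\!\big(-m[\theta a^2+(1-\theta)b^2-a^{2\theta}b^{2-2\theta}]\big).
$$
Optimizing over $\theta$ finishes the proof. ∎

**Remark 2.** The lower bound also applies to errors on raw data, with no derivatives involved. Let the equilibrium be $0$, and let a nonzero trajectory satisfy $|x_t|\le K'\min(a^t,b^t)|x_0|$ for $t\in\mathbb Z$. Assume only that $A$ is normal and that, for all $t$,
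$$
|x_t|\le|\phi(x_t)|\le\kappa|x_t|,\qquad|\phi(x_{t+1})-A\phi(x_t)|\le\varepsilon|\phi(x_t)|.
$$
On $\ell^2(\mathbb Z)$ with basis $(\mathbf e_t)$, Proposition 2 applies to
$$
S\mathbf e_t=\frac{|x_{t+1}|}{|x_t|}\mathbf e_{t+1},\qquad Z\mathbf e_t=\mathbf e_t\otimes\frac{\phi(x_t)}{|x_t|},\qquad \Lambda(\mathbf e_t\otimes z)=\mathbf e_{t+1}\otimes Az .
$$
The proof of (ii), with $v_t=|x_t|/|x_0|$, then gives the same lower bound on $\kappa$.

## V. Metrics of the Two Model Sets

The converse in [1, Theorem 1] starts from a contraction metric but does not recover it. We now determine when a given metric can be recovered. In this section $\mathcal X$ is compact.

**Definition 3.** A continuous positive-definite field $M$ on $\mathcal X$ is *realizable* in a class of models if, for every $\varepsilon>0$, some model in the class has residual at most $\varepsilon$ and $\sup_{\mathcal X}\|\Phi^\top\Phi-M\|\le\varepsilon$.

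**Theorem 3.**

(a) $M$ is realizable by dense models if and only if $(1-\mathcal L)M\succeq0$. If $f$ is a $C^2$ diffeomorphism, the models can be chosen with $\phi\circ f=A\phi$ exactly.

(b) $M$ is realizable by diagonal models if and only if it is *completely monotone*:
$$
(1-\mathcal L)^kM\succeq0\qquad\text{for all }k\ge1 .
$$

(c) Let $\chi_k$ be the infimum of the numbers $\chi$ for which some continuous $M$ satisfies $I\preceq M\preceq\chi I$ and $(1-\mathcal L)^kM\succeq0$. Then $\lim_{\varepsilon\to0}\kappa_{\rm d}(\varepsilon)^2=\sup_k\chi_k$, where both sides may be infinite.

*Proof.* (⇒) Take a model with residual at most $\varepsilon\le1$, and let $z_t=\Phi(f^t(x))F_t(x)v$. By (2) and induction,
$$
|z_t-A^tz_0|\le\big((1+\varepsilon)^t-1\big)|z_0|.
$$
The sum $\sum_t(-1)^t\binom kt|A^tz_0|^2$ is nonnegative for $k=1$. If $A$ is normal, it equals $z_0^\top(I-A^\top A)^kz_0$ and is nonnegative for every $k$. In either case, replacing $A^tz_0$ by $z_t$ gives
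$$
(1-\mathcal L)^k(\Phi^\top\Phi)\succeq-C_k\,\varepsilon\,\Phi^\top\Phi, \tag{13}
$$
with $C_k$ depending only on $k$. Letting $\varepsilon\to0$ proves necessity in (a) and (b).

(⇐) Suppose that $(1-\mathcal L)^kM\succeq0$. By (1), the series
$$
(1-\mathcal L)^{-k}=\sum_{t\ge0}c_t\mathcal L^t,\qquad c_t=\binom{t+k-1}{t},
$$
converges in norm on continuous fields. Approximate $(1-\mathcal L)^kM$ uniformly on $\mathcal X$ by a smooth positive-definite field $Q$ on $\mathbb R^n$, and take a Nash map $h$ for $Q$. Then $\sum_tc_t\mathcal L^tQ$ is as close to $M$ as we wish.

For $k=1$, use (3) with $r$ close to $1$ and $T$ large. For $k\ge2$, use Proposition 1 with $d\mu=(k-1)(1-s)^{k-2}ds$ on $(0,1)$. Here
$$
\mu_t=\frac1{c_t},\qquad \delta_t=\frac{k-1}{(t+k)(t+k-1)}\le\frac1k .
$$
Taking $T$ large in (4), we approximate $M$ by diagonal models whose residual is below any prescribed number greater than $k^{-1/2}$. This proves sufficiency in (a) and (b).

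For the exact statement in (a), we use Hartman's theorem [19]: a $C^2$ diffeomorphism is $C^1$ conjugate to its linear part $A_\star$ near a fixed point at which $A_\star$ is Schur stable. As in [5], the formula $\psi=A_\star^{-t}\psi\circ f^t$ extends the conjugacy to a $C^1$ diffeomorphism $\psi$ of $\mathbb R^n$.

Let $g$ list the monomials in $\psi$ of degrees $1$ to $d$. Then $g\circ f=A_dg$ with $A_d$ Schur stable. Polynomials are $C^1$-dense on compact sets, so for large $d$ there is a matrix $B$ with $B\,Dg$ uniformly close to $Dh$ on $\mathcal X$. For small $\eta>0$, solve $P-A_d^\top PA_d=B^\top B+\eta I$ and put
$$
\phi=P^{1/2}g,\qquad A=P^{1/2}A_dP^{-1/2}.
$$
This model is exact and $\|A\|<1$. The field $(1-\mathcal L)(\Phi^\top\Phi)=Dg^\top(B^\top B+\eta I)Dg$ is close to $Q$, so $\Phi^\top\Phi$ is close to $M$.

For (c), the diagonal construction gives $\kappa_{\rm d}(\varepsilon)^2\le\chi_k$ whenever $k\ge2$ and $k>\varepsilon^{-2}$. Conversely, scale a diagonal model so that $I\preceq\Phi^\top\Phi\preceq\kappa^2I$. By (13), the field
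$$
M=\Phi^\top\Phi+C_k\varepsilon\kappa^2(1-\mathcal L)^{-k}I
$$
satisfies the $k$th inequality. Hence $\chi_k\le(1+C_k'\varepsilon)\kappa_{\rm d}(\varepsilon)^2$, with $C_k'$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

## VI. Continuous-time Case

Consider $\dot x=f(x)$ on $\mathcal X=\mathbb R^n$, where $f$ is $C^1$ with a bounded Jacobian. Now $f^t$ denotes the flow, and we assume that, for some $0<\beta<\alpha$,
$$
K^{-1}e^{-\alpha t}|v|\le|F_t(x)v|\le Ke^{-\beta t}|v|\qquad(t\ge0). \tag{14}
$$
A diagonal model has a normal Hurwitz matrix $A$. Its residual is at most $\varepsilon$ if every curve $z(t)=\Phi(f^t(x))F_t(x)v$ is $C^1$ and satisfies $|\dot z-Az|\le\varepsilon|z|$. Define $\kappa_{\rm d}$ as before.

**Theorem 4.** Under (14),
$$
\limsup_{\varepsilon\to0}\ \varepsilon^2\log\kappa_{\rm d}(\varepsilon)\le\frac{(\alpha-\beta)^2}{4}.
$$
The limit exists and equals this bound if some $x$ and $v\ne0$ satisfy $|F_t(x)v|\le K'\min(e^{-\alpha t},e^{-\beta t})$ for all $t\in\mathbb R$.

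*Proof.* (*Lower bound.*) A normal Hurwitz matrix is dissipative, so $\|e^{tA}\|\le1$ and $|z(t)|\le e^{\varepsilon t}|z(0)|$ for $t\ge0$. By variation of constants, $(\phi,e^{\tau A})$ is a diagonal model of the map $f^\tau$ with residual at most $e^{\varepsilon\tau}-1$. Theorem 2(ii) gives
$$
\liminf_{\varepsilon\to0}\ \varepsilon^2\log\kappa_{\rm d}(\varepsilon)\ge\frac{(e^{-\beta\tau}-e^{-\alpha\tau})^2}{4\tau^2}.
$$
Let $\tau\to0$.

(*Upper bound.*) Put $c=(\alpha+\beta)/2$ and $\Delta=\alpha-\beta$, and take $0<\eta<1$. For $(s,\omega)\in\mathbb R^2$, define
$$
k(t)=\exp\!\Big(ct-\tfrac{\eta^2}{4}t^2-\tfrac{\eta^2}{4}(t-s)^2-i\omega t\Big),
$$
$$
\phi_{s,\omega}(x)=\int_{\mathbb R}k(t)f^t(x)\,dt,\qquad \lambda=-c+\tfrac{\eta^2}{2}s+i\omega .
$$
Let $v(t)=F_t(x)v$ with $|v|=1$. Since $-k'-\lambda k=\eta^2(t-s)k$, this block satisfies, at time zero,
$$
z=\int k(t)v(t)\,dt,\qquad \dot z-\lambda z=\eta^2\int(t-s)k(t)v(t)\,dt .
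$$
Put $w(t)=e^{2ct-\eta^2t^2/2}|v(t)|^2$ and $d\sigma=\eta(2\pi)^{-3/2}ds\,d\omega$. Plancherel's theorem in $\omega$, followed by a Gaussian integral in $s$, gives
$$
\int|z|^2d\sigma=\int w\,dt,\qquad \int|\dot z-\lambda z|^2d\sigma=\eta^2\int w\,dt. \tag{15}
$$
By (14), $K^{-2}e^{-\Delta|t|}\le e^{2ct}|v(t)|^2\le K^2e^{\Delta|t|}$. Hence
$$
C^{-1}\le\int w\,dt\le C\eta^{-1}e^{\Delta^2/(2\eta^2)} .
$$

Keep only the blocks with $s<\alpha/\eta^2$, for which $\operatorname{Re}\lambda<-\beta/2$. We claim that this removes a fraction $o(1)$ of the first integral in (15), uniformly in $(x,v)$, as $\eta\to0$. Let $t_*=\Delta/\eta^2$. Comparing $w(t)$ with its values on $[t_*,t_*+1]$ by (14) gives
$$
w(t)\le Ce^{-\eta^2(t-t_*)^2/2}\int w\qquad(t\ge t_*+1).
$$
So the times $t>t_*+\beta/(2\eta^2)$ carry a fraction $o(1)$ of $\int w$. For all other $t$, the discarded blocks have $s-t\ge\beta/(2\eta^2)$. They form a tail of mass $o(1)$ of a Gaussian with variance $\eta^{-2}$, which proves the claim.

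It remains to discretize, with $\eta$ fixed. Since $Df$ is bounded, the curves $v(\cdot)$ share an exponential bound and have compact closure for locally uniform convergence. All the integrals above are continuous on this closure. By Dini's theorem, the integrals over the half-plane are uniform limits of integrals over bounded rectangles, and these are uniform limits of Riemann sums.

Weighting the selected blocks by the square roots of the Riemann weights gives a finite diagonal model. Its residual is at most $\eta(1+o(1))$, and $\kappa^2\le C\eta^{-1}e^{\Delta^2/(2\eta^2)}$. ∎

## VII. Examples

### A. Saturated feedback

For $0<a<b<1$, let
$$
f(x)=bx-(b-a)\tanh x .
$$
This is a stable scalar plant whose convergence is sped up by a saturating controller. Its derivative $a+(b-a)\tanh^2x$ lies in $[a,b]$.

Along a nonzero trajectory, $|x_t|\le b^t|x_0|$ and $|x_{-t}|\ge b^{-t}|x_0|$ for $t\ge0$. Hence the products $\prod_{t\ge0}f'(x_t)/a$ and $\prod_{t\ge1}b/f'(x_{-t})$ converge, and (12) holds for all $t$. On $\mathcal X=\mathbb R$, Theorem 2 gives
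$$
\log\kappa_{\rm d}(\varepsilon)=\mathcal E(a,b)\,\varepsilon^{-2}+O(\log(1/\varepsilon)).
$$
For $a=0$, condition (12) holds with any $a'\in(0,b)$ in place of $a$, so $\varepsilon^2\log\kappa_{\rm d}(\varepsilon)\to b^2/2$. In the same way, $\dot x=-\beta x-(\alpha-\beta)\tanh x$ attains the constant in Theorem 4.

On $\mathcal X=[-R,R]$ with $a>0$, the growth eventually stops. The exact eigenfunction $\psi=\lim a^{-t}f^t$ has condition number
$$
\psi'(R)=\prod_{t\ge0}\frac{f'(f^t(R))}{a}\asymp R^{\log a/\log b-1}\qquad(R\to\infty).
$$
No number of further eigenfunctions improves on it in the limit: $\kappa_0:=\lim_{\varepsilon\to0}\kappa_{\rm d}(\varepsilon)$ equals $\psi'(R)$.

To see this, put $v_t=F_t(R)$ and take normalized, nearly optimal models as $\varepsilon\to0$. Along a subsequence, $|\Phi(f^t(R))v_t|$ converges for each $t$ to some $\zeta_t\in[v_t,\kappa_0v_t]$. By (11), the ratios $\zeta_{t+1}/\zeta_t$ are nondecreasing. Since $\zeta_t^{1/t}\to a$, they are all at most $a$. Hence $v_t\le\kappa_0a^t$, and $\kappa_0\ge\psi'(R)$.

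In contrast, Theorem 3(a) with $M=I$ gives exact dense models on $[-R,R]$ with condition number arbitrarily close to $1$.

### B. A linear delay loop

Neither nonlinearity nor a large domain is needed. Let $L=\lceil\varepsilon^{-2}\rceil$, and index the standard basis of $\mathbb R^{2L+1}$ cyclically by $-L,\dots,L$. Define a linear map by $f(\mathbf e_t)=b\,\mathbf e_{t+1}$ for $t<0$ and $f(\mathbf e_t)=a\,\mathbf e_{t+1}$ for $t\ge0$, where $0<a<b<1$.

Both parts of Theorem 2 apply on the unit ball, with $x_t=0$, $v_0=\mathbf e_0$ and $K=K'=1$. Diagonal models therefore pay the full exponent $\mathcal E(a,b)$, even with nonlinear embeddings. The dense model $\phi(x)=x$ is exact and has $\kappa=1$.

## VIII. Conclusion

The choice between observables and eigenfunctions changes what a stable Koopman model can achieve. Dense models can approximate any contraction metric on a compact invariant set. Diagonal models reach only the completely monotone ones, and their best conditioning at a given residual is described by two Gramians of the differential dynamics. When convergence speeds up after a long transient, the cost is exponential in $\varepsilon^{-2}$, and no increase in the lifted dimension avoids it.

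These results concern constant matrices and relative errors in the lifted space. They do not rule out a diagonal model that predicts the state well while having a large lifted residual. The optimal powers of $\varepsilon$ in Theorem 1 remain open.
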